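# Limits of Learning and Trading in a Time-Varying Network for Cryptocurrencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Return cross-predictability is profitable only to an investor who learns the underlying communities before they change. We determine exactly how much can be learned and earned. The returns of $N$ assets follow a vector autoregression with latent directed blocks, covariates are informative about the blocks, and a bounded expected number of assets switch blocks per period. As $N\to\infty$, a fixed-point equation for one representative asset gives the information in returns, the optimal accuracy of membership estimates at every date, and the largest Sharpe ratio attainable without look-ahead. In a symmetric and a directed benchmark the formula yields a sharp threshold. Above an explicit number of switches per period, which does not grow with $N$, the Sharpe ratio of every strategy vanishes, however long the history. Beyond the symmetric threshold, returns still amplify weak covariate information, and the amplification without look-ahead is the square root of that with look-ahead.

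## 1 Introduction

Investors in cryptocurrencies (cryptos hereafter) have no earnings reports or industry codes with which to sort the market into groups. They have past returns and some facts about each coin's technology. Guo, Härdle, and Tao (2021) combined the two. They estimated a directed network of return cross-predictability for 182 cryptos on rolling 360-day windows, clustered it with the help of technology covariates, and reported a daily profit of 1.08% from a momentum strategy based on the communities. Their consistency theory treats the estimated links as draws from a dynamic blockmodel in which finitely many cryptos change community per period. Their Remark 4 leaves open the information bound for dynamic networks and the gain from combining the network with covariates.

The links, however, are computed from returns and cannot contain more information than the returns do. When the cross-predictability matrix has bounded norm, one day of returns carries information of order $1/N$ about the membership of each of $N$ cryptos. A membership therefore takes order $N$ days to learn. With finitely many switches per day, it also lasts order $N$ days. The assumption that makes an observed network nearly static thus places the investor in a critical regime. We solve this regime exactly and obtain three results.

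First, we derive the information bound at the level of returns (Theorem 1). It gives the smallest mean squared error for the memberships at every date, with or without look-ahead. It allows any number of communities, directed interactions, common shocks, covariates, and non-Markov membership dynamics.

Second, we find the largest Sharpe ratio attainable by any strategy that uses past returns and technology (Theorem 2).

Finally, we solve two benchmarks. Momentum spillover can be exploited if and only if an explicit index exceeds one (Theorem 3). When the index is below one in the symmetric benchmark, returns alone are useless, but they multiply the value of technology information by an explicit factor (Theorem 4).

Our paper is related to work on communities in time series. Guðmundsson and Brownlees (2021), Chevallier and Ost (2024), and Martin et al. (2026) recover fixed communities when the sample is long relative to $N$. Kim and Baek (2026) study spectral co-clustering of community paths in autoregressions. For observed networks, Pensky and Zhang (2019) and Lin and Lei (2024) bound the error of dynamic spectral methods, Ghasemian et al. (2016) predict a dynamic detectability threshold, and Deshpande et al. (2018) study static networks with covariates. In finance, Da, Nagel, and Xiu (2024) find the feasible Sharpe ratio when weak alphas must be learned, and Rice (2026) relates the value of information to a static random-matrix transition. To our knowledge, no earlier work gives the optimal error or the optimal Sharpe ratio when the network is both unobserved and changing.

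Our proofs build on exact formulas for static Bayesian models (Miolane, 2018; Barbier et al., 2019; Reeves, 2020; Chen, Mourrat, and Xia, 2022). The formulas for spiked matrices assume a signal added to independent noise. An autoregression is generally not of this form, because it lowers the variance at some frequencies. Directed links also make the relevant functional nonconvex. We use the Hamilton–Jacobi viewpoint of Mourrat (2021) and replace convexity by a Jensen inequality along ordered paths of matrices. The use of matrix order, and the martingale argument in our Lemma 4, follow ideas of Reeves (2020). Comparing entropies through transport distances follows Polyanskiy and Wu (2016).

Section 2 sets up the network. Section 3 gives the information bound, Section 4 its economic implications, and Section 5 concludes. The supplementary appendix contains all proofs.

## 2 Construction of the Network

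### 2.1 Network of return cross-predictability

Time is measured in units of $N$ days. Crypto $i$ belongs to community $z_i(\theta)\in\{1,\dots,K\}$ at date $\theta$, and day $t$ is date $t/N$. Let $V_t\in\mathbb R^{N\times K}$ have as its $k$th column the indicator of community $k$ on day $t$, scaled to unit length. The column is zero if the community is empty. Returns follow

$$
r_t=V_t\big(BV_t^\top r_{t-1}+\eta_t\big)+e_t,\qquad r_0=0. \tag{1}
$$

The weighted network of cross-predictability is $V_tBV_t^\top$. Each crypto responds to yesterday's community averages and to a shock common to its community. The matrix $B$ need not be symmetric. Separate row (sending) and column (receiving) communities are covered by letting $z_i$ record both labels.

**Assumption 1.** The matrices $B$ and $\Sigma\succeq0$ are fixed, and $B$ has spectral norm $\|B\|<1$. The shocks $e_t\sim\mathcal N(0,I_N)$ and $\eta_t\sim\mathcal N(0,\Sigma)$ are independent of each other, over time, and of the memberships.

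### 2.2 Contextualization with technology

Crypto $i$ has a known technology type $x_i$ in a finite set, such as its hashing algorithm and proof type.

**Assumption 2.** The frequency of each type $x$ converges to $p(x)>0$. The paths $z_i(\cdot)$ are right-continuous and independent, with a law that depends only on $x_i$. For a representative crypto $(x,z)$ with $x\sim p$, we have $\Pr\{z(\theta)=k\}=\pi_k>0$ for all $\theta$.

**Assumption 3.** For some $\kappa<\infty$, $\Pr\{z(\theta)\ne z(\theta')\}\le\kappa|\theta-\theta'|$.

Assumption 3 bounds the expected number of switches per day. It is the stochastic counterpart of Assumption 2 of Guo et al. (2021). The association between technology and community may vary over time. The investor knows the model and its parameters, but not the memberships.

## 3 Communities in the Network

### 3.1 The representative crypto

Write $\mathbb M=\{M\in\mathbb R^{K\times K}:0\preceq M\preceq I\}$, $\langle A,A'\rangle=\operatorname{tr}(AA')$, and $\oint$ for the average over $\omega\in[-\pi,\pi]$.

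With fixed and known memberships, the community portfolios $f_t=V_t^\top r_t$ would form an autoregression with stationary spectral density

$$
S(\omega)=(I-Be^{-\mathrm i\omega})^{-1}(I+\Sigma)(I-B^\top e^{\mathrm i\omega})^{-1}. \tag{2}
$$

Put $\Delta=S-I$. An investor whose knowledge of the memberships has accuracy $M\in\mathbb M$ will in effect hold the noisy portfolios $M^{1/2}f_t+(I-M)^{1/2}Z_t$, where $Z_t$ is standard Gaussian white noise. Their spectral density is $S_M=I+M^{1/2}\Delta M^{1/2}$. Let $\Gamma_M=\oint S_M$ be their covariance and $\Omega_M$ their one-step prediction error covariance. Define

$$
g(M)=\tfrac12\oint\big\{\operatorname{tr}(M\Delta)-\log\det(I+M\Delta)\big\},\qquad
\mathcal S(M)=\operatorname{tr}(\Omega_M^{-1}\Gamma_M)-K. \tag{3}
$$

Encode the representative crypto by $u_\theta\in\mathbb R^K$, equal to $\pi_k^{-1/2}$ times the $k$th unit vector when $z(\theta)=k$. Then $\mathsf E\,u_\theta u_\theta^\top=I$. Given a bounded function $q_\theta\succeq0$, suppose that we observe $x$ and

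$$
dy_\theta=q_\theta^{1/2}u_\theta\,d\theta+d\mathcal B_\theta,\qquad 0\le\theta\le\tau, \tag{4}
$$

where $\mathcal B$ is a Brownian motion. Let $\mathcal I(q)=I(u;y\mid x)$ be the mutual information. Put $m_\theta[q]=\mathsf E\,\hat u_\theta\hat u_\theta^\top$, where $\hat u_\theta=\mathsf E(u_\theta\mid x,y)$. The market will be described by the equations

$$
M_\theta=m_\theta[q],\qquad q_\theta=2\nabla g(M_\theta),\qquad 0\le\theta\le\tau. \tag{5}
$$

They may have several solutions, which we rank by

$$
\mathcal P(M)=\int_0^\tau\big\{g(M_\theta)+\tfrac12\langle q_\theta,I-M_\theta\rangle\big\}\,d\theta-\mathcal I(q). \tag{6}
$$

### 3.2 The information bound

For a random vector $O$, let $D(O)$ be the Kullback–Leibler divergence of its law from the standard Gaussian law $\gamma$. Let $U(\theta)\in\mathbb R^{N\times K}$ have the encoded memberships as its rows.

Labels may be identifiable only up to a permutation. As usual, we fix them by a vanishing *hint* $Y=\sqrt\varepsilon\,U(\theta)+Z$, where $Z$ is a standard Gaussian matrix. Only part (ii) below gives the observer a hint.

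**Theorem 1.** *Let Assumptions 1–3 hold, fix $\tau>0$, and put $T=\lfloor\tau N\rfloor$.*

*(i) As $N\to\infty$,*
$$
N^{-1}D(r_1,\dots,r_T)\to F(\tau):=\max\{\mathcal P(M):M\text{ solves (5)}\}.
$$
*One maximizer, denoted $M^\tau$, satisfies $M^\tau_\theta\succeq M_\theta$ for every maximizer $M$ and every $\theta$.*

*(ii) For every $\theta\in[0,\tau]$, the posterior mean $\hat U=\mathsf E\{U(\theta)\mid r_1,\dots,r_T,Y\}$ satisfies*
$$
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\big\|N^{-1}\mathsf E\,\hat U^\top\hat U-M^\tau_\theta\big\|=0 .
$$
*Hence the minimum mean squared error per crypto tends to $K-\operatorname{tr}M^\tau_\theta$.*

*(iii) Every classifier based on $r_1,\dots,r_T$ and the technology types has expected misclustering rate at date $\theta$, after optimal relabeling, at least*
$$
\tfrac12\min_k\pi_k\,(K-\operatorname{tr}M^\tau_\theta)-o(1),
$$
*uniformly in $\theta\in[0,\tau]$.*

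**Remark 1.** The endpoint $M^\tau_\tau$ is the best accuracy without look-ahead. For $\theta<\tau$, $M^\tau_\theta$ is the best accuracy with hindsight. Equation (5) is not a forward recursion, because new returns change the interpretation of old ones.

**Remark 2.** Part (iii) covers every method that first estimates links and then clusters them. The precision $q$ in (5) is bounded (Lemma 1). So for finite $\tau$, consistent classification is impossible unless technology already determines membership. This does not conflict with consistency theorems that take independently sampled links as data. It shows that returns generated by (1) cannot supply such links.

## 4 Economic Implications

### 4.1 The attainable Sharpe ratio

Let $\mathcal F_t=\sigma(r_1,\dots,r_t)$. The expected squared Sharpe ratio of the best portfolio formed before day $t$ is

$$
\mathrm{SR}_t^2=\mathsf E\max_{w\ne0}\frac{\{\mathsf E(w^\top r_t\mid\mathcal F_{t-1})\}^2}{\operatorname{Var}(w^\top r_t\mid\mathcal F_{t-1})}.
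$$

**Theorem 2.** *Under Assumptions 1–3, $F$ is Lipschitz. At every $\tau>0$ where it is differentiable, $F'(\tau)=g(M^\tau_\tau)$ and*
$$
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac1{\delta N}\sum_{\tau N<t\le(\tau+\delta)N}\big|\mathrm{SR}_t^2-\mathcal S(M^\tau_\tau)\big|=0 .
$$
*Consequently, $N^{-1}\sum_{t\le\tau N}\mathrm{SR}_t^2\to\int_0^\tau\mathcal S(M^\theta_\theta)\,d\theta$ for every $\tau$.*

Full knowledge of the memberships corresponds to $M=I$, so $\mathcal S(I)-\mathcal S(M^\tau_\tau)$ is the cost of having to learn them. The proof also shows that the optimal forecast of all $N$ returns is asymptotically a linear forecast of $K$ portfolios that mimic the communities.

### 4.2 Momentum spillover

We consider two benchmarks without covariates, with $0<|\lambda|<1$. A *label of rate* $s>0$ is a stationary Markov chain on $\{\pm1\}$ that flips at rate $s$. Across the market, about $s$ such labels change per day.

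*Model S (symmetric).* Here $K=2$ and the membership is a label $\xi$ of rate $s$. We take $B=\lambda cc^\top$ and $\Sigma=\sigma cc^\top$, where $c=(1,-1)^\top/\sqrt2$ and $\sigma\ge0$. Crypto $j$ predicts crypto $i$ with a coefficient close to $\lambda\xi_i\xi_j/N$. Define

$$
\mathcal R=\frac{\chi}{2s},\qquad
\chi=\frac{(1+\sigma)^2(1+\lambda^2)}{(1-\lambda^2)^3}-\frac{2(1+\sigma)}{1-\lambda^2}+1 .
$$

*Model D (directed).* Here $K=4$. Each crypto has a receiving label $\xi^C$ and an independent sending label $\xi^R$, of rates $s_C$ and $s_R$. We take $\Sigma=0$ and $B=\lambda c_Cc_R^\top$, where $c_C,c_R\in\mathbb R^4$ list $\xi^C/2$ and $\xi^R/2$ over the four states. The coefficient is close to $\lambda\xi_i^C\xi_j^R/N$. Define

$$
\mathcal R=\frac{\lambda^4(1+2s_R)}{4s_Rs_C}.
$$

**Theorem 3.** *In both models the following hold.*

*(i) If $\mathcal R\le1$, then $F\equiv0$. For all $\theta\le\tau$, any estimate $\tilde\xi\in\{\pm1\}^N$ of a label vector $\xi(\theta)$ from $\lfloor\tau N\rfloor$ days of returns satisfies $\tilde\xi^\top\xi(\theta)/N\to0$ in probability. Moreover,*
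$$
\lim_{N\to\infty}\ \sup_{T\ge N}\ \frac1T\sum_{t\le T}\mathrm{SR}_t^2=0 .
$$

*(ii) If $\mathcal R>1$, there is $\tau^*\in(0,\infty)$ such that $\mathcal S(M^\tau_\tau)=0$ for $\tau<\tau^*$ and $\mathcal S(M^\tau_\tau)>0$ for $\tau>\tau^*$. In Model S,*
$$
\tau^*=\frac{\arctan\{(\mathcal R-1)^{-1/2}\}}{2s\sqrt{\mathcal R-1}}.
$$

**Remark 3.** An informed investor has $\mathcal S(I)=\lambda^2/(1-\lambda^2)$ in Model S and $\mathcal S(I)=\lambda^2$ in Model D, whatever the switching rates. In Model S with $\lambda=0.3$ and $\sigma=0$, the critical rate is $\chi/2\approx0.124$. One switch in the whole market every eight days removes all feasible profit in the limit. With $\sigma=2$ the critical rate is about $3.7$. Contemporaneous comovement can thus be what makes cross-predictability learnable, although it leaves the informed Sharpe ratio unchanged.

### 4.3 The value of technology

Add to Model S two equally frequent types $x=\pm1$. Given $x$, let $\xi$ be the stationary chain that jumps to $x$ at rate $s(1+b)$ and to $-x$ at rate $s(1-b)$. Write $m^\tau_\theta=c^\top M^\tau_\theta c$ for the accuracy with which $\xi$ is known. Technology alone gives accuracy $b^2$.

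**Theorem 4.** *If $\mathcal R<1$, then*
$$
\lim_{\tau\to\infty}\lim_{b\to0}\frac{m^\tau_\tau}{b^2}=\frac1{\sqrt{1-\mathcal R}},\qquad
\lim_{\tau\to\infty}\lim_{b\to0}\frac{m^\tau_{\tau/2}}{b^2}=\frac1{1-\mathcal R}.
$$

Returns alone give accuracy zero in this regime, so the two sources are complements. The gain from combining them diverges at the threshold, and look-ahead squares it.

## 5 Conclusions

When a time-varying network must be inferred from returns, finitely many switches per day already limit what can be learned. Equations (5) and (6) give this limit and the Sharpe ratio that goes with it. Cross-predictability can be present and yet unexploitable, without trading frictions or behavioral biases.

Our results assume Gaussian shocks, block-constant coefficients, and known parameters. The impossibility statements apply all the more to an investor who does not know the parameters. We do not show that the limits can be attained in polynomial time, and this remains open.

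---

# Supplementary Appendix

Section A proves the theorems, and Section B proves the lemmas they use.

**Notation.** Constants $C$ do not depend on $N$. For tuples of matrices, the order $\preceq$ is componentwise, and traces and inner products are summed.

A *profile* is a positive semidefinite matrix-valued measure $q$ on $[0,\tau]$, consisting of a bounded density and finitely many atoms. An atom $q_j$ at $\theta_j$ adds the observation $q_j^{1/2}u_{\theta_j}+\mathcal N(0,I)$ to (4). With $\langle q,M\rangle=\int\operatorname{tr}(M\,dq)$, put

$$
\Psi(q)=\tfrac12\langle q,I\rangle-\mathcal I(q),\qquad
\Psi^*(M)=\sup_q\{\tfrac12\langle q,M\rangle-\Psi(q)\}.
$$

For an atomic profile, the hint is $Y_q=(U_jq_j^{1/2}+Z_j)_j$, where $U_j=U(\theta_j)$ and the $Z_j$ are independent standard Gaussian matrices.

**Standard facts.** We use the following three results.

**(F1)** *Gaussian channels* (Payaró and Palomar, 2009; Reeves, 2020). Let the $U_j$ be bounded, let $O$ be other data with $D(O)<\infty$, and put $\hat U_j=\mathsf E(U_j\mid O,Y_q)$. Then
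$$
D(O,Y_q)=D(O)+\tfrac12\textstyle\sum_j\mathsf E\langle q_j,U_j^\top U_j\rangle-I(U;Y_q\mid O).
$$
The map $q\mapsto D(O,Y_q)/N$ is convex and $C^1$, with gradient $\bar M(q)/2$, where $\bar M_j(q)=\mathsf E\,\hat U_j^\top\hat U_j/N$. Two hints with independent noise are equivalent to one with the sum of their precisions. So $\bar M$ is nondecreasing in $q$, as it is in $O$. For entries $X,X'$ of $U$, raising the precision on $X'$ increases $\mathsf E\hat X^2$ at rate $\mathsf E\operatorname{Cov}(X,X'\mid O,Y_q)^2$.

**(F2)** *The HWI inequality of Otto and Villani* (Villani, 2009, Corollary 20.13). If $\phi$ is the log density of $O$ relative to $\gamma$, then for any coupling of $O$ and $O'$,
$$
D(O)\le D(O')+\{\mathsf E|O-O'|^2\;\mathsf E|\nabla\phi(O)|^2\}^{1/2}.
$$

**(F3)** *Linear prediction* (Wiener and Masani, 1957). For the spectral density $S_M$, the error covariance $\Omega^{(L)}$ of the best predictor from $L$ lags decreases to $\Omega_M$, and $\log\det\Omega_M=\oint\log\det S_M$. Thus $2g(M)=\operatorname{tr}\Gamma_M-K-\log\det\Omega_M$.

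We also note that $I/4\preceq S_M\preceq CI$, by (2).

**The frozen model.** Fix integers $J,L$, and put $h=\tau/J$ and $\theta_j=jh$. Within each technology type, round the expected counts of the sequences $(z_i(\theta_j))_{j\le J}$ to integers with the correct total. Assign sequences to cryptos uniformly at random subject to these counts. Let $\bar V_j$ be the resulting normalized membership matrices. In this model $U_j$ means $\sqrt N\,\bar V_j$. For large $N$ it has bounded entries and $U_j^\top U_j=NI$.

A *block of type* $j$ consists of the $L$ vectors
$$
\bar V_jf_k+(I-\bar V_j\bar V_j^\top)e_k,\qquad k=1,\dots,L,
$$
where $(f_k)$ is a stationary Gaussian sequence with spectral density $S$. Write $I+\Delta_L$ for the covariance of $(f_1,\dots,f_L)$. A *round* is one block of each type. The data $O_n$ consist of $n$ rounds, with all blocks independent given the memberships. Put

$$
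\bar n=\lfloor hN/L\rfloor,\qquad \bar F(n,q)=D(O_n,Y_q)/N,\qquad d(n,q)=\bar n\{\bar F(n,q)-\bar F(n-1,q)\},
$$

and let $\bar M(n,q)=2\nabla_q\bar F(n,q)\in\mathbb M^J$. With $\tilde M=I_L\otimes M$, define

$$
g_L(M)=\frac{\operatorname{tr}(\tilde M\Delta_L)-\log\det(I+\tilde M\Delta_L)}{2L},\qquad G(M_1,\dots,M_J)=h\sum_jg_L(M_j).
$$

We identify a tuple $q$ with the profile $\sum_jq_j\delta_{\theta_j}$. The function $\Psi_J^*$ is defined like $\Psi^*$, using only these profiles.

## A Proof of Main Results

### A.1 Proof of Theorem 1

Steps 1 and 2 show that, for every tuple $A\succeq0$,

$$
\bar F(\bar n,A)\to H:=\max_{M\in\mathbb M^J}\{G(M)+\tfrac12\langle A,M\rangle-\Psi_J^*(M)\}. \tag{7}
$$

The memberships have entropy at most $NJ\log K$. Also, by convexity, a round adds no more divergence than it would with known memberships. With (F1), this gives

$$
\tfrac12\operatorname{tr}q-C\le\bar F(n,q),\ \Psi(q)\le\tfrac12\operatorname{tr}q+C,\qquad 0\le d(n,q)\le C. \tag{8}
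$$

*Step 1: lower bound.* Fix $M\in\mathbb M^J$ and $\beta,\delta\in(0,1)$. Put
$$
\tilde F(n,q)=\frac1\delta\int_0^\delta\bar F(n,q+\varepsilon I)\,d\varepsilon,\qquad
v(n)=\min_{q\succeq0}\{\tilde F(n,q)-\tfrac12\langle q,M\rangle+\beta\operatorname{tr}q\}.
$$
By (8), the minimizers lie in a bounded set that does not depend on $n$ or $N$. At a minimizer $q$ for index $n\ge1$, the first-order condition is
$$
\frac1\delta\int_0^\delta\bar M(n,q+\varepsilon I)\,d\varepsilon\succeq M-2\beta I .
$$
The integrand is nondecreasing in $\varepsilon$. Lemma 5, followed by Lemma 1(b) and (a), gives
$$
\bar n\{v(n)-v(n-1)\}\ge\frac1\delta\int_0^\delta d(n,q+\varepsilon I)\,d\varepsilon\ge G(M)-C\beta-o(1),
$$
uniformly in $n$. By Lemma 3(c), $v(0)\ge-\Psi_J^*(M)-o(1)$. Taking $q=A$ shows that $v(\bar n)\le\bar F(\bar n,A)-\frac12\langle A,M\rangle+C(\beta+\delta)$. Sum over $n$ and let $\beta,\delta\to0$. Since $M$ is arbitrary, $\liminf\bar F(\bar n,A)\ge H$.

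*Step 2: upper bound.* Fix $\iota,\delta\in(0,1)$. For $0\le\alpha\le1-\delta$, put
$$
\psi(\alpha,q)=(1-\alpha)\Psi(q')+\alpha(H+\iota),\qquad q'=A+\frac{q}{1-\alpha}.
$$
Then $\nabla_q\psi=m[q']/2$. By Lemma 2(c) and the definition of $H$,

$$
\partial_\alpha\psi=H+\iota+\Psi_J^*(m[q'])-\tfrac12\langle A,m[q']\rangle\ge G(m[q'])+\iota. \tag{9}
$$

For $\beta>0$, maximize
$$
\Xi(n,q)=\bar F(n,A+q)-\psi(n/\bar n,q)-\beta\sum_j(\operatorname{tr}q_j-\log\det q_j)
$$
over $0\le n\le(1-\delta)\bar n$ and $q\succ0$. By (8), the maximizing $q$ lies in a compact set of positive definite tuples that does not depend on $N$. The first-order condition gives $\bar M(n,A+q)\preceq m[q']+2\beta I$.

The convex function $k(\varepsilon)=\bar F(n,A+q+\varepsilon I)$ is touched from above at $0$ by a function whose derivative has a modulus of continuity independent of $N$. Hence
$$
k(0)+\varepsilon k'(0)+\varepsilon k'(\varepsilon)\le k(2\varepsilon)\le k(0)+2\varepsilon k'(0)+\varepsilon\varpi(\varepsilon),
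$$
where $\varpi(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $N$. Since $k'=\frac12\operatorname{tr}\bar M$ and $\bar M$ is nondecreasing,
$$
\bar M(n,A+q+\varepsilon'I)\preceq m[q']+2\{\beta+\varpi(\varepsilon)\}I\qquad(0\le\varepsilon'\le\varepsilon).
$$

Suppose that $n\ge1$. Lemmas 5 and 1(a) give
$$
d(n,A+q)\le\frac1\varepsilon\int_0^\varepsilon d(n,A+q+\varepsilon'I)\,d\varepsilon'\le G(m[q'])+C\{\beta+\varpi(\varepsilon)\}+o(1).
$$
But $\Xi(n,q)\ge\Xi(n-1,q)$ and (9) give $d(n,A+q)\ge G(m[q'])+\iota-o(1)$. These bounds conflict if we take $\beta$ small, then $\varepsilon$ small, and then $N$ large.

So $n=0$, and $\max\Xi\le o(1)$ by Lemma 3(c). Evaluate $\Xi$ at $n=\lfloor(1-\delta)\bar n\rfloor$ and $q=\delta I$, use (8), and let $\beta\to0$. We obtain
$$
\limsup\bar F(\bar n,A)\le\delta\Psi(A+I)+(1-\delta)(H+\iota)+C\delta .
$$
Letting $\delta,\iota\to0$ proves (7).

*Step 3: continuous time.* Let $A$ be any atomic profile. Let $A^J$ move each atom to the right endpoint of its grid cell. By (7), Lemma 3(c), and Lemma 1(a) with $L\to\infty$,
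$$
\limsup_N\big|N^{-1}D(r_1,\dots,r_T,Y_A)-H_J\big|\le C\sqrt h,
$$
where $C$ does not depend on $J$ and
$$
H_J=\max_{M\in\mathbb M^J}\Big\{h\sum_jg(M_j)+\tfrac12\langle A^J,M\rangle-\Psi_J^*(M)\Big\}.
$$

The function $\Psi_J^*$ is bounded and lower semicontinuous on $\mathbb M^J$, so the maximizers form a nonempty compact set. Choose a maximizer $M$ of largest trace and put $q_j=2h\nabla g(M_j)+A_j^J$. Moving from $M$ toward $m[q]$ and using the convexity of $\Psi_J^*$ gives
$$
\tfrac12\langle q,m[q]-M\rangle\le\Psi_J^*(m[q])-\Psi_J^*(M).
$$
By Lemma 2(c), this says that $q$ attains the supremum defining $\Psi_J^*(M)$. The first-order conditions for that supremum are $M\preceq m[q]$ and $\langle q,m[q]-M\rangle=0$. Hence $\Psi_J^*(m[q])=\Psi_J^*(M)$. As $g$ is nondecreasing, $m[q]$ is also a maximizer, and so $M=m[q]$.

By Lemma 2(a), the functions $m[q]$ converge uniformly along a subsequence $J\to\infty$. Call the limit $M$. The profiles converge weakly to $2\nabla g(M)\,d\theta+A$, so Lemma 2(b) gives

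$$
M=m[\,2\nabla g(M)\,d\theta+A\,]. \tag{10}
$$

By Lemma 2(b) and (c), $H_J$ converges along the subsequence to $\int g(M)+\frac12\langle A,M\rangle-\Psi^*(M)$. Conversely, $\Psi_J^*\le\Psi^*$, so $\liminf H_J$ is at least this expression evaluated at any continuous $\mathbb M$-valued function. Therefore

$$
N^{-1}D(r_1,\dots,r_T,Y_A)\to F(\tau,A):=\max_{M\text{ continuous}}\Big\{\int_0^\tau g(M)+\tfrac12\langle A,M\rangle-\Psi^*(M)\Big\}, \tag{11}
$$

and some maximizer solves (10). When $A=0$, the objective equals $\mathcal P(M)$ at every solution of (5), by Lemma 2(c). This proves the limit in (i).

*Step 4: the greatest maximizer.* Fix a finite set $\Theta\subset[0,\tau]$ and put $A^\varepsilon=\varepsilon I\sum_{\theta\in\Theta}\delta_\theta$. Let $\bar M^\varepsilon$ be any subsequential limit, as $N\to\infty$, of $\bar M(A^\varepsilon)$ in model (1).

Let $M$ be a maximizing solution of (5), $a$ a unit vector, and $\theta\in\Theta$. By (11),
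$$
F(\tau,\varepsilon aa^\top\delta_\theta)\ge F(\tau)+\varepsilon a^\top M_\theta a/2 .
$$
Convexity and monotonicity in (F1) then give

$$
\bar M^\varepsilon_\theta\succeq M_\theta. \tag{12}
$$

The function $k(\varepsilon)=F(\tau,A^\varepsilon)$ is convex, and by (F1),
$$
\sum_{\theta\in\Theta}\operatorname{tr}\bar M_\theta^\varepsilon\le\frac{2\{k(2\varepsilon)-k(\varepsilon)\}}{\varepsilon}\to2k'(0+).
$$
Let $M^\varepsilon$ maximize (11) and solve (10) for $A^\varepsilon$. Then $k(\varepsilon)\le k(0)+\frac\varepsilon2\sum_\Theta\operatorname{tr}M^\varepsilon_\theta$. By Lemma 2, along a subsequence $\varepsilon\to0$ the functions $M^\varepsilon$ converge uniformly to a maximizing solution $M^\Theta$ of (5). Thus $2k'(0+)\le\sum_\Theta\operatorname{tr}M^\Theta_\theta$.

Together with (12) for $M=M^\Theta$, this forces $\bar M^\varepsilon_\theta\to M^\Theta_\theta$ as $\varepsilon\to0$. By (12) again, $M^\Theta$ dominates every maximizing solution on $\Theta$. Let $\Theta$ increase to a dense set. By Lemma 2, a subsequential limit of $M^\Theta$ is a maximizing solution, and it dominates all others everywhere. This is $M^\tau$. Taking $\Theta=\{\theta\}$ proves (ii).

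*Step 5: misclustering.* Fix $\theta$ and write $U=U(\theta)$. For each fixed $\varepsilon\le1/2$, Lemma 4 provides hint strengths in $[\varepsilon,2\varepsilon]$ along which the quantity $\mathrm{Err}$ defined there tends to zero. By (ii), monotonicity, and a diagonal argument, there are strengths $\varepsilon_N\to0$ such that

$$
\mathrm{Err}\to0,\qquad \hat U^\top\hat U/N\to M^\tau_\theta\quad\text{in probability}. \tag{13}
$$

Let $\tilde U$ encode a classifier under any fixed relabeling. By (13), (16), and $\|U\|_F^2/N\to K$,
$$
\|U-\tilde U\|_F^2/N\ge\|U-\hat U\|_F^2/N-o_P(1)=K-\operatorname{tr}M^\tau_\theta-o_P(1).
$$
There are finitely many relabelings, and a misclustered crypto contributes at most $2/\min_k\pi_k$ to the squared norm. This proves (iii) at a fixed date. Uniformity follows by using a finite grid of dates, Assumption 3, and Lemma 2(a). ∎

### A.2 Proof of Theorem 2

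By the chain rule and convexity, each day adds between $0$ and $C$ to $D(r_1,\dots,r_t)$. So $F$ is Lipschitz. Fix a point $\tau$ of differentiability and put $M=M^\tau_\tau$.

Restricting $M^\tau$ to $[0,\tau-\delta]$ cannot increase $\Psi^*$. By (11), $F(\tau-\delta)\ge F(\tau)-\int_{\tau-\delta}^\tau g(M^\tau_\theta)\,d\theta$. Hence $F'(\tau)\le g(M)$.

*Step 1: a Gaussian forecast.* Take the hint $Y$ of (13) at date $\tau$. Let $W$ be the matrix defined in Lemma 4, and let $V$ be the normalized membership matrix at date $\tau$. Then $V^\top W\to M^{1/2}$ in probability. Put $y_t=W^\top r_t$ and consider the days $T+\sqrt N<t\le T+\delta N$. Write $\approx$ for equality up to an error that vanishes, uniformly over these days, when $N\to\infty$, then $\delta\to0$, and then $L\to\infty$.

Let $\bar r_t$ solve (1) after day $T$ with the same shocks, with $V$ in place of $V_t$, and with $\bar r_T=0$. The difference on day $T+1$ has bounded second moment. By Lemma 3(b), $\mathsf E|r_t-\bar r_t|^2\le C\delta+o(1)$ on the days considered and on their $L$ lags.

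The pair $(V,W)$ is independent of the shocks after day $T$. With probability tending to one, $V^\top V=I$, and then
$$
W^\top\bar r_t=W^\top Vf_t+W^\top(I-VV^\top)e_t .
$$
Here $f_t=V^\top\bar r_t$ is the autoregression (2) started from zero. Given $(V,W)$, it is independent of the second term. So the second moments of $(y_{t-L},\dots,y_t)$ differ by $O(\sqrt\delta)+o(1)$ from those of the stationary process with spectral density $S_M$.

Let $\hat y_t$ apply the best $L$-lag predictor of that process to $y_{t-1},\dots,y_{t-L}$. Let $Q_t$ be the Gaussian law with mean $W\hat y_t$ and covariance $I+W(\Omega^{(L)}-I)W^\top$. By (F3),

$$
\mathsf E\log\frac{dQ_t}{d\gamma}(r_t)\approx g(M),\qquad
\mathsf E\,\hat y_t^\top(\Omega^{(L)})^{-1}\hat y_t\approx\mathcal S(M). \tag{14}
$$

*Step 2: this forecast is optimal.* Let $P_t$ be the law of $r_t$ given $\mathcal F_{t-1}$, and $P_t^Y$ its law given $\mathcal F_{t-1}$ and $Y$. By the chain rule,
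$$
\sum_t\mathsf E\,\mathrm{KL}(P_t^Y\|P_t)\le I(Y;U(\tau))\le C\varepsilon_NN=o(N).
$$
By Theorem 1, the average of $\mathsf E\,\mathrm{KL}(P_t\|\gamma)$ over the days considered tends to $\{F(\tau+\delta)-F(\tau)\}/\delta$. Moreover,
$$
\mathsf E\,\mathrm{KL}(P_t^Y\|Q_t)=\mathsf E\,\mathrm{KL}(P_t^Y\|P_t)+\mathsf E\,\mathrm{KL}(P_t\|\gamma)-\mathsf E\log\frac{dQ_t}{d\gamma}(r_t).
$$
The average of the left side is nonnegative, while that of the right side is $\approx F'(\tau)-g(M)\le0$. Thus $F'(\tau)=g(M)$. By Pinsker's inequality, the average of $\mathsf E\,\mathrm{TV}(P_t,Q_t)$ is $\approx0$.

*Step 3: Sharpe ratios.* For a law $P$ with mean $\mu$ and covariance $\Sigma_P$, the largest squared Sharpe ratio is
$$
\operatorname{val}(P)=\mu^\top\Sigma_P^{-1}\mu=\max_{w,c}\int\{2w^\top r-(w^\top r-c)^2\}\,dP(r).
$$
Both $P_t$ and $Q_t$ have covariance at least $I/4$. Their optimizers therefore satisfy $|w|\le4|\mu|$ and $|c|\le4|\mu|^2$.

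Under either law, $r$ is the sum of a centered Gaussian vector with bounded covariance and a vector whose norm has bounded unconditional moments of all orders. The latter vector is $V_t(BV_t^\top r_{t-1}+\eta_t)$ or $W\hat y_t$. So the integrand, at either optimizer, has bounded unconditional second moment under either law. The Cauchy–Schwarz inequality gives
$$
\mathsf E|\operatorname{val}(P_t)-\operatorname{val}(Q_t)|\le C\{\mathsf E\,\mathrm{TV}(P_t,Q_t)\}^{1/2}.
$$
Since $\mathrm{SR}_t^2=\mathsf E\operatorname{val}(P_t)\le C$, the local limit follows from (14). Integrating it over $\tau$, by bounded convergence, gives the last assertion. ∎

### A.3 Proof of Theorem 3

*Step 1: reduction to scalar accuracies.* In Model S, an orthogonal change of basis gives $u=(1,\xi)^\top$. Every solution of (5) is $\operatorname{diag}(1,m)$. With the scalars $S=(1+\sigma)|1-\lambda e^{-\mathrm i\omega}|^{-2}$ and $\Delta=S-1$,
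$$
2g'(m)=m\oint\frac{\Delta^2}{1+m\Delta}.
$$
The integral is convex in $m$. It equals $\oint\Delta^2=\chi$ at $m=0$ and $\chi-\oint(S-1)^3/S$ at $m=1$. When $\sigma=0$, these values are
$$
\frac{\lambda^2(2-\lambda^2)(1+\lambda^2)}{(1-\lambda^2)^3}\quad\text{and}\quad\frac{\lambda^2(2-\lambda^2)}{1-\lambda^2},
$$
so $\oint(S-1)^3/S\ge0$. This persists for $\sigma>0$, because $(S-1)^3/S$ increases with $S$. Thus $2g'(m)\le\chi m$.

In Model D, write $u=(1,\xi^C,\xi^R,\xi^C\xi^R)^\top$. Reversing either label preserves the law of $u$. It replaces $B$ by $-B$, which shifts $\omega$ by $\pi$ and so preserves $g$. The greatest maximizer is invariant under both reversals and is therefore diagonal. By the same symmetry, and because $\Delta$ involves only $\xi^C$ and $\xi^R$, we have $q=\operatorname{diag}(0,q_C,q_R,0)$. The two labels are thus observed through separate channels.

The sending portfolio is white noise. The receiving portfolio has variance $1+\lambda^2m_C$ and prediction error variance $\Omega=1+\lambda^2m_C(1-m_R)$. Hence
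$$
2g=\lambda^2m_C-\log\Omega,\qquad \mathcal S=\frac{\lambda^2m_Cm_R}{\Omega},
$$
$$
q_C=\frac{\lambda^2m_R+\lambda^4m_C(1-m_R)}{\Omega},\qquad q_R=\frac{\lambda^2m_C}{\Omega}.
$$

In both models, therefore, $2\nabla g(m)\le Xm$ componentwise and $2\nabla g(m)=Xm+O(|m|^2)$, where
$$
X=\chi\quad\text{or}\quad X=\begin{pmatrix}\lambda^4&\lambda^2\\ \lambda^2&0\end{pmatrix}.
$$

*Step 2: one label.* For a label of rate $s$, put $(\mathcal Kq)_\theta=\int_0^\tau e^{-4s|\theta-\theta'|}\,dq(\theta')$. We claim that $m[q]\le\mathcal Kq$. This is a version of the subadditivity of Evans et al. (2000).

Suppose that two conditionally independent, sign-symmetric observations of a uniform sign have posterior means $a$ and $a'$. Their joint density relative to the product of their marginals is $1+aa'$, and the joint posterior mean is $(a+a')/(1+aa')$. Its second moment is the mean of $(a+a')^2/(1+aa')$ under the product law. Averaging over the sign of $a'$ turns this quantity into
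$$
\frac{a^2+a'^2-2a^2a'^2}{1-a^2a'^2}\le a^2+a'^2 .
$$
A single Gaussian observation of precision $q_j$ has accuracy at most $q_j$, by (F1). Moving a distance $\ell$ away from all observations multiplies the accuracy by $e^{-4s\ell}$. Induction on each side of $\theta$, and then combining the two sides, proves the claim for atomic $q$. Lemma 2(b) extends it to all profiles.

As the mass of $q$ tends to zero, posterior covariances converge in mean to prior ones. The last statement of (F1), with Lemma 2(b), gives

$$
m_\theta[q]=m_\theta[0]+\int_0^\tau\mathsf E\operatorname{Cov}(\xi_\theta,\xi_{\theta'}\mid x)^2\,q_{\theta'}\,d\theta'+o(\|q\|_\infty), \tag{15}
$$

uniformly in $\theta$ and in the law of the label. Here (15) reads $m[q]=\mathcal Kq+o(\|q\|_\infty)$.

*Step 3: the threshold.* Let $\mathcal K$ act on each component with its own rate, and let $\rho(\tau)$ be the spectral radius of $X\mathcal K$. This operator is compact and positive, and its square has a strictly positive kernel. By the Krein–Rutman theorem, $\rho(\tau)$ has a positive eigenfunction $\varphi$ and is strictly increasing in $\tau$. Also $\rho(\tau)\le C\tau$.

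If $\rho(\tau)<1$, then $0\le q\le Xm\le X\mathcal Kq$ forces $q=m=0$, and $F(\tau)=0$.

If $\rho(\tau)>1$, insert $m[\varepsilon\varphi]$ into (11). By (15), $\Psi(\varepsilon\varphi)=\frac14\varepsilon^2\langle\varphi,\mathcal K\varphi\rangle+o(\varepsilon^2)$. So for small $\varepsilon$,
$$
F(\tau)\ge\tfrac14\varepsilon^2\{\rho(\tau)-1\}\langle\varphi,\mathcal K\varphi\rangle+o(\varepsilon^2)>0 .
$$
The greatest maximizer thus has $m\not\equiv0$. A nonzero precision for a label makes its accuracy positive at every date, because the observation is correlated with the label. By the formulas for $q$, all components of $m$ are positive everywhere. Hence $\mathcal S(M^\tau_\tau)>0$ in Model D. The same holds in Model S, where $1+\mathcal S$ is the ratio of the arithmetic to the geometric mean of the nonconstant function $1+m\Delta$.

For each label, $\mathcal K1\le1/(2s)$. With $w=\pi/\tau$, direct integration gives $\mathcal K\sin(w\,\cdot)\ge8s(16s^2+w^2)^{-1}\sin(w\,\cdot)$. So as $\tau\to\infty$, $\rho(\tau)$ increases to $\chi/(2s)$ in Model S, and to the spectral radius of $X\operatorname{diag}\{(2s_C)^{-1},(2s_R)^{-1}\}$ in Model D. This limit exceeds one exactly when $\mathcal R>1$. We obtain (ii), and $F\equiv0$ in (i).

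In Model S, the eigenfunction is $\cos\{w(\theta-\tau/2)\}$, where now $w\tan(w\tau/2)=4s$ and $0<w<\pi/\tau$. The eigenvalue is $\rho(\tau)=8s\chi/(16s^2+w^2)$. Solving $\rho=1$ gives $\tau^*$. The statement about $\tilde\xi$ follows from $m=0$, (13), and (16).

*Step 4: long histories.* Let $\mathcal R\le1$, fix $\tau>1$, and cut time into segments of $T_0=\lfloor\tau N\rfloor$ days. By convexity, the conditional divergence of a segment can only increase when we reveal the memberships at its start. The segment then depends on the past only through those memberships and the initial return.

Replacing that return by zero changes the segment by $O(1)$ in total mean square. By (F2) and the bound in the proof of Lemma 3(a), it changes the expected divergence by $O(\sqrt N)$. Hiding the initial memberships again lowers the divergence by at most their entropy, $N\log K$. By stationarity and $F(\tau)=0$,
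$$
D(r_1,\dots,r_T)\le\lceil T/T_0\rceil\,N\{\log K+o(1)\}.
$$
For $T\le T_0$ the divergence is $o(N)$. Hence $\limsup_N\sup_{T\ge N}D(r_1,\dots,r_T)/T\le2\log K/\tau$, where $\tau$ is arbitrary.

Finally, $P_t$ has covariance at least $I$. If $\mu_t$ is its mean, then $\mathrm{SR}_t^2\le\mathsf E|\mu_t|^2\le2\,\mathsf E\,\mathrm{KL}(P_t\|\gamma)$. Summing over $t$ completes (i). ∎

### A.4 Proof of Theorem 4

Fix $\tau$. The reduction for Model S in Section A.3 still applies. As $b\to0$, the law of the label path given $x$ converges in total variation to that of a label of rate $s$. So $m[q]\le\mathcal Kq+o(1)$ uniformly in $q$, and every solution of (5) satisfies $m\le\chi\mathcal Km+o(1)$. Since $\chi\mathcal K$ has sup-norm at most $\mathcal R<1$, we get $\|m\|_\infty\to0$.

Here $m[0]=b^2$ and $\operatorname{Cov}(\xi_\theta,\xi_{\theta'}\mid x)=(1-b^2)e^{-2s|\theta-\theta'|}$. By (15),
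$$
m=b^2+\chi\mathcal Km+o(\|m\|_\infty).
$$
Thus $m/b^2$ converges uniformly to the solution of $\varphi=1+\chi\mathcal K\varphi$. Put $k=\sqrt{1-\mathcal R}$. The solution is symmetric about $\tau/2$. Differentiation gives $\varphi''=16s^2(k^2\varphi-1)$ and $\varphi'(\tau)=-4s\{\varphi(\tau)-1\}$. Therefore
$$
\varphi(\theta)=\frac1{k^2}-\Big(\frac1{k^2}-1\Big)\frac{\cosh\{4sk(\theta-\tau/2)\}}{\cosh(2sk\tau)+k\sinh(2sk\tau)}.
$$
As $\tau\to\infty$, $\varphi(\tau)\to1/k$ and $\varphi(\tau/2)\to1/k^2$. ∎

## B Technical Lemmas

**Lemma 1.** *(a) The functions $g$ and $g_L$ are smooth on $\mathbb M$. Their gradients are nondecreasing and lie between $0$ and $CI$, uniformly in $L$, and $g_L\to g$ uniformly. In particular, $G(M)\le G(M')+C\beta$ whenever $M\preceq M'+\beta I$ with $\beta\ge0$.*

*(b) If $\varepsilon\mapsto M_\varepsilon\in\mathbb M^J$ is continuous and nondecreasing, then*
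$$
G\Big(\frac1\delta\int_0^\delta M_\varepsilon\,d\varepsilon\Big)\le\frac1\delta\int_0^\delta G(M_\varepsilon)\,d\varepsilon .
$$

*Proof.* (a) The determinants are positive on $\mathbb M$, which gives smoothness. For $M\succ0$,
$$
2L\langle\nabla g_L(M),A\rangle=\operatorname{tr}\{(I_L\otimes A)\,\Delta_L(\tilde M^{-1}+\Delta_L)^{-1}\Delta_L\}.
$$
Here $\tilde M^{-1}+\Delta_L\succeq I+\Delta_L\succeq I/4$ and $\|\Delta_L\|\le C$. The bounds follow, and so does monotonicity, because inversion reverses order. They extend to singular $M$ by continuity. The same argument applies to $g$ at each frequency. Since $Lg_L(M)$ is the divergence of $L$ consecutive values of the process with spectral density $S_M$, (F3) gives pointwise convergence. The gradient bound makes it uniform.

(b) Let $X_\delta=\delta^{-1}\int_0^\delta M_\varepsilon\,d\varepsilon$, so that $X_\delta\preceq M_\delta$. As $\nabla G$ is nondecreasing,
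$$
\frac{d}{d\delta}\{\delta G(X_\delta)\}=G(X_\delta)+\langle\nabla G(X_\delta),M_\delta-X_\delta\rangle\le G(M_\delta).
$$
Integrate in $\delta$. ∎

**Lemma 2.** *(a) The function $\theta\mapsto m_\theta[q]\in\mathbb M$ is Lipschitz, uniformly in $q$.*

*(b) If profiles $q^n$ converge weakly to a profile $q$, then $\Psi(q^n)\to\Psi(q)$ and $m[q^n]\to m[q]$ uniformly.*

*(c) We have $\Psi^*(m[q])=\frac12\langle q,m[q]\rangle-\Psi(q)$. The same holds for $\Psi_J^*$ and profiles on the grid.*

*Proof.* (a) The vector $u$ is bounded, and $\mathsf E|\hat u_\theta-\hat u_{\theta'}|\le\mathsf E|u_\theta-u_{\theta'}|\le C|\theta-\theta'|$.

(b) Let $v$ be an independent copy of $u$ given $x$, and put $(v,v')_q=\int v^\top dq\,v'$. Let $\mathcal W$ be a centered Gaussian process with this covariance, and put
$$
\mathcal H(v)=(v,u)_q+\mathcal W(v)-\tfrac12(v,v)_q .
$$
By Bayes' formula, $\Psi(q)=\mathsf E\log\mathsf E_ve^{\mathcal H}$ and $\hat u_\theta=\mathsf E_v(v_\theta e^{\mathcal H})/\mathsf E_ve^{\mathcal H}$.

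Inside $\mathcal H$, replace $u$ and $v$ by their values on a grid of mesh $h$. By Assumption 3, this changes $\mathcal H$ by $O(\sqrt h)$ in $L^2$. All moments of $e^{\pm\mathcal H}$ are bounded, and $(\mathsf E_ve^{\mathcal H})^{-1}\le\mathsf E_ve^{-\mathcal H}$. By Hölder's inequality, $\Psi$ and $m_\theta$ change by $O(\sqrt h)$, uniformly over profiles of bounded mass.

The discretized quantities are continuous functions of the masses of the cells. These masses converge if no interior grid point is an atom of $q$. This proves convergence for each $\theta$, and (a) makes it uniform.

(c) We need $\Psi(q')\ge\Psi(q)+\frac12\langle q'-q,m[q]\rangle$ for all $q'$. For atomic profiles, this is (F1) applied conditionally on $x$. It extends to all profiles by (b). ∎

**Lemma 3.** *Consider hints of bounded total mass. The constants below do not depend on $J$ or $L$.*

*(a) In either model, the log density $\phi$ of the data and hints relative to $\gamma$ satisfies $\mathsf E|\nabla\phi|^2\le CN$ and $\nabla^2\phi\succeq-CI$.*

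*(b) Let $r'$ follow the recursion (1) with the same shocks as $r$ and with membership matrices $V_t'$. Suppose that $(V,V')$ is independent of the shocks. Then*
$$
|r_t-r_t'|\le\|B\|\,|r_{t-1}-r'_{t-1}|+|\nu_t|,\qquad \mathsf E|\nu_t|^2\le C\,\mathsf E\|V_t-V_t'\|_F^2 .
$$
*Normalized membership matrices at dates $\theta,\theta'$ differ by at most $C|\theta-\theta'|+o(1)$ in mean squared Frobenius norm.*

*(c) We have $\bar F(0,q)\to\Psi(q)$ uniformly on bounded sets. If the atoms of $A$ lie in distinct cells, then*
$$
\big|N^{-1}D(r_1,\dots,r_T,Y_A)-\bar F(\bar n,A^J)\big|\le C\sqrt{h+1/L}+o(1).
$$

*Proof.* (a) Given the memberships, the observation is Gaussian, with mean $\mu$ and covariance $\mathsf C$. We have $|\mu|^2\le CN$. The eigenvalues of $\mathsf C$ lie in $[1/C,C]$ because $\|B\|<1$, and $\mathsf C-I$ has rank at most $3KT$.

The conditional log density relative to $\gamma$ has gradient $(I-\mathsf C^{-1})(o-\mu)+\mu$ at $o$. Its mean square is at most $CN+|\mu|^2$. The Hessian is $I-\mathsf C^{-1}$. Now $\nabla\phi$ is the posterior mean of this gradient, and $\nabla^2\phi$ is the posterior mean of the Hessian plus a covariance matrix. Both claims follow.

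(b) Take $\nu_t=(V_tBV_t^\top-V_t'BV_t'^\top)r_{t-1}+(V_t-V_t')\eta_t$. The bound holds because $r_{t-1}$ has covariance at most $CI$ given the memberships. By the law of large numbers, the normalized membership matrix at date $\theta$ differs from $U(\theta)/\sqrt N$ by $o(1)$ in mean square, uniformly in $\theta$. Assumption 3 gives the last statement.

(c) The counts of the sequences $(z_i(\theta_j))_j$ differ from the prescribed counts by $O(\sqrt N)$ in mean. Reassigning uniformly chosen surplus cryptos therefore couples the two models with $o(N)$ disagreements in mean. By (F2) and (a), $\bar F(0,q)$ differs by $o(1)$ from its value for independent memberships. That value tends to $\Psi(q)$.

Next, arrange the blocks in calendar order, with those of type 1 first. They cover $T-O(JL)$ days, and each omitted day contributes at most $C$ to the divergence. Generate a block of type $j$ by (1), using $\bar V_j$ and the original shocks. On its first day, replace $\bar V_j^\top r_{t-1}$ by an independent stationary draw of $f$. This produces the required law.

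On the first day of a block, the two returns differ by $O(1)$ in mean square. On other days, (b) applies with $\mathsf E|\nu_t|^2\le Ch+o(1)$. Since $\|B\|<1$, the total mean squared difference, including the hints, is at most $CN\{h+1/L+o(1)\}$. Apply (F2) in both directions. ∎

**Lemma 4.** *Let $O=O_n$ in the frozen model, or let $O=(r_1,\dots,r_T)$ with any fixed dates $\theta_j$. Define*
$$
\mathrm{Err}(q)=\frac{\mathsf E\|\operatorname{Cov}(\operatorname{vec}U\mid O,Y_q)\|_F}{N}+\sum_j\mathsf E\big\|\hat U_j^\top\hat U_j/N-\bar M_j(q)\big\| .
$$
*Then $\int_0^1\mathrm{Err}(q+\varepsilon I)\,d\varepsilon\to0$, uniformly over $n\le\bar n$ and bounded $q$.*

*If an $N\times K$ matrix $R$ is conditionally independent of $U$ given $(O,Y_q)$ and $\|R\|_F^2\le CN$, then*

$$
\mathsf E\|(U_j-\hat U_j)^\top R/N\|^2\le C\,\mathrm{Err}(q). \tag{16}
$$

*In particular, let $U'$ be a conditionally independent copy of $U$, and write $\hat U_j=W_j(\hat U_j^\top\hat U_j)^{1/2}$, where $W_j$ is a function of $\hat U_j$ with $W_j^\top W_j=I$. If $\mathrm{Err}\to0$ and $\bar M_j\to M_j$, then $U_j^\top U_j'/N\to M_j$ and $U_j^\top W_j/\sqrt N\to M_j^{1/2}$ in probability.*

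*Proof.* Inequality (16) holds because the Frobenius norm of the conditional covariance bounds its spectral norm. The last two limits follow from it. We prove the first assertion in three steps.

*Step 1: the covariance term.* By (F1), the derivative of $\operatorname{tr}\bar M(q+\varepsilon I)$ in $\varepsilon$ is $N^{-1}\mathsf E\|\operatorname{Cov}\|_F^2$. As $\bar M$ is bounded, the first term of $\mathrm{Err}$ has integral $O(N^{-1/2})$.

*Step 2: $\mathsf E|\phi-\mathsf E\phi|=o(N)$.* Let $\zeta$ denote the memberships. The Gaussian Poincaré inequality and Lemma 3(a) give $\mathsf E\operatorname{Var}(\phi\mid\zeta)\le CN$. Both $\mathsf E(\phi\mid\zeta)$ and $\mathsf E(|\nabla\phi|^2\mid\zeta)$ are invariant under permutations of cryptos within technology types. In the frozen model $\mathsf E(\phi\mid\zeta)$ is therefore constant, and the claim follows.

In model (1), take an independent copy $\zeta'$ and a grid of mesh $h$ containing the $\theta_j$. Permute $\zeta'$ within types so that it agrees with $\zeta$ on the grid for all but $o(N)$ cryptos in mean. Generate observations $o,o'$ with the same noise. By Lemma 3(b), $\mathsf E|o-o'|^2\le\{Ch+o(1)\}N$. The Hessian bound in Lemma 3(a) gives
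$$
|\phi(o)-\phi(o')|\le\{|\nabla\phi(o)|+|\nabla\phi(o')|\}\,|o-o'|+C|o-o'|^2 .
$$
Hence two independent copies of $\mathsf E(\phi\mid\zeta)$ differ by at most $\{C\sqrt h+o(1)\}N$ in mean. Since $h$ is arbitrary, the claim follows.

*Step 3: the second term.* Fix $j$, a unit vector $a$, and $\delta\in(0,1)$. Observe in addition the process $vU_ja+\mathcal B_v$ for $0\le v\le\delta$, where $\mathcal B$ is a Brownian motion in $\mathbb R^N$. This is equivalent to adding $\delta aa^\top$ to $q_j$. Let $\mu_v$ be the posterior mean of $U_ja$ at time $v$. By the likelihood-ratio formula of Kailath (1969), the log density increases by
$$
\int_0^\delta\mu_v^\top d\tilde{\mathcal B}_v+\frac12\int_0^\delta|\mu_v|^2\,dv,
$$
where $\tilde{\mathcal B}$ is the innovation Brownian motion. The first integral is $O(\sqrt N)$ in $L^2$. By Step 2, applied before and after the new observation, the second is within $o(N)$ of its mean in $L^1$.

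The process $\mu_v$ is a martingale with $|\mu_v|\le C\sqrt N$. Putting $\vartheta(q)=\operatorname{tr}\{\bar M(q+\delta I)-\bar M(q)\}$, we have $\mathsf E|\mu_v-\mu_0|^2\le N\vartheta(q)$. Consequently,
$$
N^{-1}\mathsf E\big||\mu_0|^2-\mathsf E|\mu_0|^2\big|\le o(1)/\delta+C\sqrt{\vartheta(q)} .
$$
By telescoping, $\int_0^1\vartheta(q+\varepsilon I)\,d\varepsilon\le C\delta$. Replace $q$ by $q+\varepsilon I$, integrate, and let $N\to\infty$ and then $\delta\to0$. Since $|\mu_0|^2=a^\top\hat U_j^\top\hat U_ja$, finitely many choices of $a$ control the whole matrix. ∎

**Lemma 5.** *The increment $d(n,q)$ is nondecreasing in $q$. Uniformly over $1\le n\le\bar n$ and bounded $q$,*
$$
\int_0^1\big|d(n,q+\varepsilon I)-G\{\bar M(n,q+\varepsilon I)\}\big|\,d\varepsilon\to0 .
$$

*Proof.* Write a round as $R=(R_j)_j$ with $R_j\in\mathbb R^{N\times L}$. Let $\ell$ be the density of $\mathcal N(0,I+\Delta_L)^{\otimes J}$ relative to $\gamma$. Given $(O_{n-1},Y_q)$, the next round has density
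$$
\Lambda(R)=\mathsf E\big[\ell\{(\bar V_j^\top R_j)_j\}\,\big|\,O_{n-1},Y_q\big]
$$
relative to $\gamma$. By the chain rule, $d(n,q)=(\bar n/N)\,\mathsf E\int\Lambda\log\Lambda\,d\gamma$. More conditioning increases this quantity, by Jensen's inequality. So it is nondecreasing in $q$.

Consider any sequence of $(N,n,q)$ along which $\mathrm{Err}\to0$ for the data $(O_{n-1},Y_q)$ and $\bar M(n-1,q)\to M$. With $W_j$ as in Lemma 4 and standard Gaussian matrices $Z_j$, put
$$
\Lambda^*(R)=\mathsf E_Z\,\ell\big\{\big(M_j^{1/2}W_j^\top R_j+(I-M_j)^{1/2}Z_j\big)_j\big\}.
$$
We compare the two densities by a second-moment argument in the manner of Diaconis and Freedman (1984). For $R\sim\gamma$, the argument of $\ell$ is standard Gaussian in both expressions.

First replace $\ell$ by a bounded continuous function and expand $\mathsf E\int(\Lambda-\Lambda^*)^2d\gamma$. Each of the three terms is the mean of $\ell(X)\ell(X')$ for a pair that is conditionally jointly Gaussian with standard marginals. The cross-covariances of corresponding columns are
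$$
\bar V_j^\top\bar V_j',\qquad \bar V_j^\top W_jM_j^{1/2},\qquad M_j,
$$
respectively, and all other cross-covariances vanish. All three tend to $M_j$ by Lemma 4. So the squared distance tends to zero.

The maps $\ell\mapsto\Lambda$ and $\ell\mapsto\Lambda^*$ are $L^1$ contractions. By approximation, $\mathsf E\int|\Lambda-\Lambda^*|\,d\gamma\to0$ for the actual $\ell$. Since $\ell\in L^p(\gamma)$ for some $p>1$, both densities are bounded in $L^p$. By uniform integrability, the difference of their expected entropies also tends to zero.

A pair of standard Gaussian vectors with the symmetric cross-covariance $M_j^{1/2}$ is exchangeable. Hence $\Lambda^*$, as a function of $(W_j^\top R_j)_j$, is the density of the variables $M_j^{1/2}f_k+(I-M_j)^{1/2}Z_k$, $k\le L$, taken independently over $j$. Thus $\int\Lambda^*\log\Lambda^*d\gamma=L\sum_jg_L(M_j)$. As $\bar nL/N\to h$, we get $d(n,q)\to G(M)$.

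By Lemma 4, the compactness of $\mathbb M^J$, and the boundedness of $d$, the assertion holds with $\bar M(n-1,\cdot)$ in place of $\bar M(n,\cdot)$. The difference $\bar M(n,\cdot)-\bar M(n-1,\cdot)$ is positive semidefinite, and by (F1),
$$
\int_0^1\operatorname{tr}\{\bar M(n,q+\varepsilon I)-\bar M(n-1,q+\varepsilon I)\}\,d\varepsilon=\frac{2\{d(n,q+I)-d(n,q)\}}{\bar n}\to0 .
$$
Since $G$ is Lipschitz, the lemma follows. ∎
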